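# The price of a robust criterion for selective reorthogonalization in the Gram–Schmidt algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an $m\times n$ Gaussian matrix with $n\le m/2$, the standard K-criterion for selective reorthogonalization skips almost all second sweeps, but it is not robust. The L-criterion of Giraud and Langou is robust, but skips only $O(\sqrt m)$ of them. We ask whether one criterion can have both virtues. We consider all rules that read the coefficients of the first sweeps once, column by column, and do not depend on the unit round-off. We require that, to first order, a rounding error grows by a factor of at most $\tau$ on every input, and we maximize the expected number of sweeps skipped on a Gaussian matrix in exact arithmetic. For rules without memory and $\ln\tau=o(\sqrt m)$, the optimum is asymptotic to $\min\{n,\sqrt{\pi m/2}\,\ln(\tau\sqrt m)\}$. For deterministic rules with $s$ bits of memory and $\tau\ge m$, it is of the exact order $\min\{n,(\sqrt m+(ms)^{1/3})\ln\tau\}$. In contrast, a randomized rule with $O(m\log m)$ bits skips all second sweeps on a Gaussian matrix, and has polynomial growth on any given input, each with high probability.

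## Introduction

Consider a real $m\times n$ matrix $A=(a_1,\dots,a_n)$ of full column rank. The modified Gram–Schmidt algorithm (MGS) obtains the $j$th vector of an orthonormal basis by sweeping $a_j$ against the vectors already found. In floating-point arithmetic one sweep may not be enough. Two are enough when $A$ is numerically nonsingular, both for MGS and for the classical algorithm (CGS) [14, 15]. Since a second sweep doubles the cost, it is usually made only when a criterion asks for it, as in Algorithm 1.

**Algorithm 1** (MGS with selective reorthogonalization)

```
for j = 1 to n do
    v = a_j
    for k = 1 to j-1 do  r_kj = q_k' v;  v = v - r_kj q_k  end for
    r_jj = ||v||
    if the criterion rejects (r_1j, ..., r_jj) then
        for k = 1 to j-1 do  v = v - (q_k' v) q_k  end for
    end if
    q_j = v / ||v||
end for
```

The oldest criterion is the K-criterion of Rutishauser [2]. It accepts column $j$ if $\|a_j\|\le Kr_{jj}$, where $\|a_j\|^2=\sum_{k\le j}r_{kj}^2$ in exact arithmetic. The value $K=\sqrt2$ comes from Daniel et al. [3], and Hoffmann [8] found the criterion reliable in experiments. Giraud and Langou [14] then exhibited matrices on which it fails, even with $K=1.05$. They proposed the L-criterion, which accepts column $j$ if $\sum_{k<j}|r_{kj}|\le Lr_{jj}$. For $L<1$ they proved it *robust*: on every numerically nonsingular matrix, the loss of orthogonality is at most the unit round-off times a polynomial in the dimensions.

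They also observed that the L-criterion orders needless sweeps on ordinary matrices. The difference can be large. A Gaussian matrix with $n\le m/2$ has condition number below 6 with high probability. Its coefficients satisfy $r_{jj}^2\approx m-j$, $\sum_{k<j}r_{kj}^2\approx j$, and $\sum_{k<j}|r_{kj}|\approx j\sqrt{2/\pi}$. Thus the K-criterion with $K=\sqrt2$ accepts almost every column, whereas the L-criterion stops accepting near $j=L\sqrt{\pi m/2}$. Is this a defect of the L-criterion, or does every robust criterion have to pay such a price?

The purpose of this paper is to determine the price. In section 1, we define general criteria and relate their robustness to a growth factor $\tau$. In section 2, we treat criteria that see only the current column, as the K- and L-criteria do. None of them accepts on average more than about $\sqrt{\pi m/2}\,\ln(\tau\sqrt m)$ Gaussian columns, and the constant is sharp. Among robust criteria of this kind, the L-criterion is therefore optimal within a factor $O(\log m)$. In section 3, we let a deterministic criterion carry $s$ bits from one step to the next, and we find the optimum within absolute constants for all $s$ and all $\tau\ge m$. For $n=\lfloor m/2\rfloor$ and polynomial $\tau$, accepting a fixed fraction of the columns takes of the order of $m^2/\log^3m$ bits, which is nearly the size of the triangular factor. In section 4, we show that $O(m\log m)$ bits suffice if randomization and a small failure probability are allowed. In section 5, we extend the negative results to CGS.

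To our knowledge, no lower bound on the number of sweeps ordered by an arbitrary robust criterion has been given before. The closest result in spirit is due to Demmel, Diament, and Malajovich [13]. Under technical assumptions, they show that reliable condition estimation for triangular matrices costs as much as testing whether a matrix product is zero. Memory lower bounds are also known for one-pass matrix approximation [16, 18]. Those results concern algorithms that must be accurate on all inputs. A criterion has an easier task, because it may always reject and need only be economical on typical inputs.

We borrow several tools. The error relations of section 1 are those of Björck [1], adapted to two sweeps in [14]. Weighted diagonal dominance is a classical way to bound an inverse [4]. The product sets of section 3.3 are the usual rectangle argument behind streaming lower bounds (see, e.g., [11]). Section 4 combines the random probe of Dixon [6] with Simon's idea [7] of simulating the loss of orthogonality by a recurrence.

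We use the standard model of arithmetic: the data are real numbers, and each operation may commit any relative error of modulus at most $u$. The symbol $\|\cdot\|$ denotes the 2-norm, $\kappa$ the associated condition number, and $e_j$ the $j$th coordinate vector. A Gaussian matrix has independent standard normal entries.

## 1. Robustness and growth

### 1.1. Basic definitions

Throughout, $2\le n\le m/2$, and $R=(r_{kj})$ is the upper triangular matrix of the quantities computed in the *first* sweeps.

A *criterion with $s$ bits of memory* has a set of at most $2^s$ states and a fixed initial state. At step $j$, a Borel function of the current state and of $(r_{1j},\dots,r_{jj})$ returns the next state and a decision, $\delta_j=1$ (accept) or $\delta_j=0$ (reject). These functions may depend on $m$, $n$, and $j$ in any way, and their cost is not restricted. They do not depend on $u$, and they have no access to earlier columns except through the state. A criterion with $s=0$ is called *local*.

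A criterion can be applied to any upper triangular $R$ with positive diagonal. Let $M$ be the unit upper triangular matrix, indexed by $2,\dots,n$, with entries
$$m_{kj}=\delta_j\,r_{kj}/r_{jj},\qquad 2\le k<j\le n.\tag{1.1}$$
We put $\gamma(R)=\max_{i,j}|(M^{-1})_{ij}|$. The criterion has *growth at most $\tau$* if $\gamma(R)\le\tau$ for every such $R$. Row $i$ of $M^{-1}$ is given by
$$x_i=1,\qquad x_j=-\sum_{i\le k<j}x_km_{kj}\quad(j>i).\tag{1.2}$$
In particular, the L-criterion with $L\le1$ has growth 1.

The *yield* of a criterion is $N=\mathbb E\sum_j\delta_j$, where $R$ is the exact R-factor of an $m\times n$ Gaussian matrix. We write $N^*(\tau,s)$ for the supremum of the yields of the criteria with $s$ bits of memory and growth at most $\tau$.

We use four known facts.

- **(F1)** [5, Theorem 3.2.14]. The entries of the R-factor of a Gaussian matrix are independent. Those above the diagonal are standard normal, and $r_{jj}^2$ has the law $\chi^2_{m-j+1}$.
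- **(F2)** [12]. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The extreme singular values of an $a\times b$ Gaussian matrix, $a\ge b$, have means in $[\sqrt a-\sqrt b,\sqrt a+\sqrt b]$.
- **(F3)** [17, Theorem 4.4.5]. If an $a\times b$ matrix, $a\ge b$, has independent centered entries whose subgaussian norms are bounded by an absolute constant, then its norm is at most $c_0\sqrt a$ with probability at least $1-2e^{-a}$. Here $c_0\ge1$ is an absolute constant.
- **(F4)** Talagrand's transportation inequality [10]. Let $X$ be a standard Gaussian vector and let $\mathbb P(X\in\mathcal G)\ge e^{-D}$. Then $X$ can be coupled with a vector $Y$, distributed as $X$ conditioned on $\mathcal G$, so that $\mathbb E\|Y-X\|^2\le2D$.

### 1.2. Necessity of a bound on the growth

**Proposition 1.1.** *Fix $m$, $n$, and a criterion. Suppose that there are numbers $\varphi$ and $\tau$ such that, for all $u$, all $A$ with $\varphi u\kappa(A)\le1$, and all errors allowed by the standard model, Algorithm 1 gives $\|I-Q^TQ\|\le\tau u$. Then the criterion has growth at most $\tau$.*

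*Proof.* Fix $R$ and $i\ge2$. For small $u$ we build a run in which the criterion receives exactly $R$. Constants in $O(\cdot)$ may depend on $R$.

Let $Q$ have unit columns, and let $U$ be the strictly upper triangular part of $Q^TQ$. An exact sweep of a vector $a$ produces coefficients $r$ and a remainder $v$ with
$$a=Qr+v,\qquad Q^Tv=-Ur.\tag{1.3}$$
These relations give $(I+U^T)r=Q^Ta$, so they determine $r$ and $v$.

At step $j$, let $Q=(q_1,\dots,q_{j-1})$ and $r=(r_{1j},\dots,r_{j-1,j})^T$. We choose a unit vector $w_j$ with $Q^Tw_j=-Ur/r_{jj}$ and set $a_j=Qr+r_{jj}w_j$. By (1.3), an exact first sweep returns column $j$ of $R$.

For the first $i$ steps we take
$$w_1=(e_1+e_2)/\sqrt2,\qquad w_j=e_{j+1}\ \ (1<j<i),\qquad w_i=(e_1-e_2)/\sqrt2.$$
All operations of the run are exact, except for two divisions in the normalization at step $i$. Their results are multiplied by $\cos\theta+\sin\theta$ and $\cos\theta-\sin\theta$, where $\theta=u/(1+u)$. These errors are allowed, and they give the unit vector $q_i=w_i\cos\theta+q_1\sin\theta$.

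For $j>i$ we have $U=O(u)$ by induction, so $w_j$ exists. If column $j$ is accepted, then $q_j=w_j$. If it is rejected, the second sweep has coefficients $O(u)$, and (1.3) gives $Q^Tq_j=O(u^2)$. In both cases
$$q_1^Tq_j=-\sum_{i\le k<j}(q_1^Tq_k)\,m_{kj}+O(u^2).$$
Comparing with (1.2), we get $q_1^Tq_j=u(M^{-1})_{ij}+O(u^2)$. At the end of the run, $A=QR+O(u)$ and $Q^TQ=I+O(u)$, so $\kappa(A)\to\kappa(R)$ as $u\to0$. The hypothesis therefore applies for small $u$ and gives $|(M^{-1})_{ij}|\le\tau$. ∎

### 1.3. Sufficiency of a bound on the growth

The converse holds, up to polynomial factors, when the accepted columns are bounded.

**Proposition 1.2.** *There are absolute constants $c_1,c_2$ with the following property. Let $\beta,\tau\ge1$. Suppose that, in a run of Algorithm 1, every accepted column satisfies $\max_k|r_{kj}|\le\beta r_{jj}$, and the inverse of the part of $M$ formed so far always has entries bounded by $\tau$. If $c_2mn^5\beta\tau^2u\,\kappa(A)\le1$, then no breakdown occurs and*
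$$\|I-Q^TQ\|\le c_1mn^{7/2}\beta\tau u.$$

*Proof.* Constants in $O(\cdot)$ are now absolute. Put $\kappa=\kappa(A)$, $\varepsilon=mn^{3/2}u$, and $\lambda=cn^2\beta\tau\varepsilon$, where $c\ge1$ is chosen below. Then $n^{3/2}\tau\lambda\kappa\le c/c_2$, which we may make as small as we wish.

Let $\hat q_k=q_k/\|q_k\|=q_k+O(mu)$, and let $U$ be the strictly upper triangular part of $\hat Q^T\hat Q$. One computed projection of a vector $y$ gives a coefficient $r=\hat q_k^Ty+O(mu)\|y\|$ and a new vector $y-r\hat q_k+O(mu)\|y\|$. Summing over a sweep of $a$, we obtain $\|v\|\le2\|a\|$ and
$$a=\hat Qr+v+O(\varepsilon)\|a\|,\qquad \hat Q^Tv=-Ur+O(\varepsilon)\|a\|.\tag{1.4}$$

Assume that $\|U\|\le\lambda$ before step $j$. Then (1.4) gives
$$\|r\|\le2\|\hat Q^Ta\|+O(\varepsilon)\|a\|.\tag{1.5}$$
Let $v$ be the remainder after the first sweep of $a_j$. By (1.4), the matrix $(a_1,\dots,a_j)$ is within $\|v\|+O(\sqrt n\,\varepsilon)\|A\|$ of a matrix whose columns lie in the span of $\hat q_1,\dots,\hat q_{j-1}$. Hence $\|v\|\ge\sigma_{\min}(A)/2$.

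If column $j$ is accepted, then $\|a_j\|=O(\sqrt n\,\beta)r_{jj}$, and so
$$\hat Q^T\hat q_j+Ur/r_{jj}=O(\sqrt n\,\beta\varepsilon).$$
If it is rejected, we use $\|\hat Q^Tv\|=O(\lambda)\|a_j\|=O(\lambda\kappa)\|v\|$. By (1.5), the second sweep has a coefficient vector of norm $O(\lambda\kappa)\|v\|$. Its remainder therefore has norm at least $\|v\|/2$, and (1.4) gives
$$\hat Q^T\hat q_j=O(\lambda^2\kappa+\varepsilon).$$

The first column of $U$ is zero. Let $U'$ denote $U$ without it. The last two estimates bound the columns of $U'M$. Since $\|M^{-1}\|\le n\tau$, after step $j$ we have
$$\|U\|=O(n^2\beta\tau\varepsilon)+O(n^{3/2}\tau\lambda\kappa)\,\lambda\le\lambda,$$
provided that first $c$ and then $c_2$ are large enough. This closes the induction, and $\|I-Q^TQ\|\le2\lambda+O(mu)$. ∎

Thus a robust criterion has polynomial growth. Conversely, the criteria constructed in sections 2 and 3 have $\beta=1$, so they are robust whenever $\tau$ is polynomial.

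## 2. Local criteria

This section is devoted to the following theorem.

**Theorem 2.1.** *Let $m\to\infty$, with $2\le n\le m/2$ and $\tau\ge1$.*

*(i) Let a local criterion be drawn at random, independently of the input, and suppose that $\mathbb P(\gamma(R)>\tau)\le\eta$ for every $R$. Then its mean yield satisfies*
$$N\le(1+o(1))\Big(\sqrt{\pi m/2}\,\ln(\tau\sqrt m)+\eta n\Big),$$
*uniformly in $n$, $\tau$, and $\eta$. Deterministic criteria are covered by $\eta=0$.*

*(ii) If $\ln\tau=o(\sqrt m)$, then*
$$N^*(\tau,0)=(1+o(1))\min\Big\{n,\ \sqrt{\pi m/2}\,\ln(\tau\sqrt m)\Big\}.$$

### 2.1. One counterexample for all local criteria

We construct a random matrix whose columns, taken one at a time, look like those of a Gaussian R-factor, but which makes the error grow at every accepted column.

Let $g_1,\dots,g_n$ be standard normal and let $r_{jj}$ have the law in (F1), all independently. Put $\rho=\sqrt m+2\sqrt{\ln m}$. For $k<j$, set
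$$r_{kj}=-\operatorname{sign}(g_j)\,g_k\quad\text{if }r_{jj}\le\rho,\qquad r_{kj}=0\quad\text{otherwise}.\tag{2.1}$$
Let $\chi_j=1$ if column $j$ is accepted and $r_{jj}\le\rho$, and let $\chi_j=0$ otherwise.

Without the truncation at $\rho$, column $j$ would have exactly the law in (F1). By (F2), the truncation occurs with probability at most $m^{-2}$. Since the criterion is local,
$$\sum_{j\ge3}\mathbb E\chi_j\ge N-3.\tag{2.2}$$
Moreover, column $j$ involves $g_j$ only through its sign. Hence $\chi_j$ is independent of $|g_j|$.

Let $x$ be row 2 of $M^{-1}$, and put $T_j=\sum_{k=2}^jg_kx_k$. For $j\ge3$, (1.2) becomes
$$x_j=\chi_j\operatorname{sign}(g_j)\frac{T_{j-1}}{r_{jj}},\qquad T_j=T_{j-1}\Big(1+\chi_j\frac{|g_j|}{r_{jj}}\Big).$$
If $j\ge3$ is the last index with $\chi_j=1$, then $|T_n|=(r_{jj}+|g_j|)|x_j|$. If there is no such index, then $|T_n|=|g_2|$. When $\gamma(R)\le\tau$, it follows that
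$$\sum_{j\ge3}\chi_j\ln\Big(1+\frac{|g_j|}{\rho}\Big)\le\ln\frac{|T_n|}{|g_2|}\le\ln\frac{\tau(\rho+\max_k|g_k|)}{|g_2|}.\tag{2.3}$$
The right-hand side is always positive. The left-hand side never exceeds $\sum_j|g_j|/\rho$, and the event $\gamma(R)>\tau$ has probability at most $\eta$ given the $g_j$ and $r_{jj}$.

We now take expectations. We use (2.2), the inequality $\ln(1+t)\ge t-t^2/2$, and the standard estimates $\mathbb E\max_k|g_k|\le\sqrt{2\ln(2n)}$ and $\mathbb E\ln|g_2|>-0.64$. With $\mu=\mathbb E|g_1|=\sqrt{2/\pi}$, we obtain
$$(N-3)\Big(\frac\mu\rho-\frac1{2\rho^2}\Big)\le\ln\Big(\tau\big(\rho+\sqrt{2\ln(2n)}\big)\Big)+0.64+\frac{\eta n\mu}{\rho}.\tag{2.4}$$
Since $\rho=(1+o(1))\sqrt m$, this proves (i).

As an illustration, take $m=10^6$, $n=500\,000$, and $\tau=10^8$. By (2.4), a deterministic local criterion that is allowed to lose eight digits still accepts fewer than $33\,000$ columns on average.

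### 2.2. A weighted L-criterion

Fix $\varepsilon>0$ and put
$$b=\frac{\ln m}{\sqrt m},\qquad\theta=\frac{(1+\varepsilon)\mu}{\sqrt m},\qquad t_j=2b(1+\theta)^{j-1}.$$
With $\Sigma_j=\sum_{k<j}t_k$, we have $t_j=2b+\theta\Sigma_j$. We accept column $j$ if
$$t_j\le\tau,\qquad\max_{k<j}|r_{kj}|\le b\,r_{jj},\qquad\sum_{k<j}t_k|r_{kj}|\le(t_j-b)\,r_{jj}.\tag{2.5}$$
In (1.2), a rejected index $j>i$ has $x_j=0$. By induction, an accepted one has $|x_j|\le b+(t_j-b)=t_j\le\tau$. The growth is thus at most $\tau$.

The first condition in (2.5) holds for the first $(1+o(1))\ln(\tau\sqrt m)/\theta$ positive integers, and this number is $o(m)$. Let $j\le n$ be one of them, and let $R$ be a Gaussian R-factor. With probability tending to 1, uniformly in $j$, we have $r_{jj}=(1+o(1))\sqrt m$ and $\max_{k<j}|r_{kj}|\le2\sqrt{\ln m}$. The second condition then holds.

If $j\le m^{1/4}$, then $\Sigma_j\le1$ for large $m$, and the third condition follows from the second. If $j>m^{1/4}$, the variable $\Sigma_j^{-1}\sum_{k<j}t_k|r_{kj}|$ has mean $\mu$ and variance at most
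$$t_j/\Sigma_j\le\theta+1/(j-1)=o(1).$$
By Chebyshev's inequality, it is smaller than $\theta r_{jj}=(1+\varepsilon+o(1))\mu$ with probability tending to 1. This again gives the third condition.

The yield is therefore at least $(1-o(1))\min\{n,\ln(\tau\sqrt m)/\theta\}$. Since $\varepsilon$ is arbitrary, this and (i) complete the proof of Theorem 2.1. ∎

## 3. Criteria with memory

The matrix (2.1) is easy to recognize for a criterion that remembers one column. One might therefore hope that a few stored vectors, as in incremental condition estimation [9], would remove the obstruction. The next theorem shows that much more is needed.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that, for $2\le n\le m/2$, $\tau\ge m$, and $s\ge0$,*
$$c\,\Phi\le N^*(\tau,s)\le C\,\Phi,\qquad\text{where }\ \Phi=\min\Big\{n,\ \big(\sqrt m+(ms)^{1/3}\big)\ln\tau\Big\}.$$

Both $N^*$ and $\Phi$ lie between 1 and $n$, so we may assume that $m$ is large. We make no attempt to optimize the constants.

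The upper bound occupies sections 3.1–3.7. We find a large product set of inputs on which the criterion takes the same decisions. The bound on the growth extends to the convex hull of this set, and that hull contains a matrix with an exponentially large inverse. The lower bound is proved in section 3.8.

### 3.1. Choice of the parameters

Fix a criterion with $s$ bits of memory, growth at most $\tau$, and yield $N$. Let $\ell\ge1$ be the least power of two such that $\ell^{3/2}\ge2^{22}s/\sqrt m$. Then $\sqrt{m\ell}=O(\sqrt m+(ms)^{1/3})$, and it suffices to prove
$$N=O(\sqrt{m\ell}\,\ln\tau).\tag{3.1}$$
This is trivial if $\ell>m$, so we assume $\ell\le m$. Put
$$\alpha=2^{-16},\qquad p=\big\lceil16\sqrt{m/\ell}\,\big\rceil,\qquad w=p\ell,\qquad D=2s+4\ell\ln m.$$
Then $16\sqrt{m\ell}\le w\le17\sqrt{m\ell}$ and, for large $m$,
$$\frac{pD}{\ell m}\le\frac{34s}{\ell^{3/2}\sqrt m}+\frac{68\ln m}{\sqrt{m\ell}}\le2^{-15}.\tag{3.2}$$
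Finally, let $h=\lfloor(\alpha N-2)/(2w)\rfloor$ and $\nu=2hw$. We shall prove $h\le1+2\ln\tau$, which implies (3.1). We may assume $h\ge2$.

### 3.2. Restriction to a short interval

Cut $\{2,\dots,n\}$ into at most $1/\alpha$ intervals of at most $\alpha m$ indices each. In one of them, say $J$, the expected number of accepted columns is at least $\alpha N-1$. Let $G$ be the strictly upper triangular part of the block $R_{JJ}$.

By (F1) and (F2), with probability at least $1-1/m$,
$$\tfrac12\sqrt m\le r_{jj}\le2\sqrt m\qquad\text{for all }j.\tag{3.3}$$
By averaging, we can fix all entries of $R$ other than those of $G$ so that (3.3) holds and the expected number of accepted columns in $J$ is at least $\alpha N-2\ge\nu$. From now on only $G$ is random. The number of accepted columns in $J$ is an integer not exceeding $m$. It is therefore at least $\nu$ with probability at least $1/m$. We call this event *success*.

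### 3.3. A product set on which the decisions are constant

In case of success, let $j_1<\dots<j_\nu$ be the first $\nu$ accepted indices in $J$, and put $j_0=\min J-1$. For $a=1,\dots,2hp$, *phase $a$* consists of the columns $j$ with $j_{(a-1)\ell}<j\le j_{a\ell}$. Each phase contains $\ell$ accepted columns.

The *transcript* lists $j_1,\dots,j_\nu$ and the state at the end of each phase. There are at most $\Theta=m^\nu2^{2hps}$ transcripts. For a given transcript, we call an entry of $G$ *inner* if its two indices are accepted indices of the same phase, and *free* otherwise. The *record* of $G$ is its transcript together with the values of its inner entries. Without success, the record is a fixed symbol. We need a successful record with two properties.

First, given a successful record, let $P$ be the probability that its transcript occurs when the inner entries have the recorded values and the free entries are independent standard normal. By Fubini's theorem, each transcript occurs together with $P<1/(m^2\Theta)$ with probability at most $1/(m^2\Theta)$. Hence, outside an event of probability $m^{-2}$, success implies
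$$P\ge1/(m^2\Theta).\tag{3.4}$$

Second, let $\bar G=\mathbb E[G\mid\text{record}]$. The matrix $G$ is a conditional expectation of a square Gaussian matrix, so $\mathbb E\|G\|\le2\sqrt{\alpha m}$ by (F2). Jensen's inequality and (F2) give
$$\mathbb E\big(\|\bar G\|-3\sqrt{\alpha m}\big)_+\le\mathbb E\big(\|G\|-3\sqrt{\alpha m}\big)_+\le e^{-\alpha m/2}.$$
Hence, outside an event of probability $e^{-\alpha m/2}$,
$$\|\bar G\|\le4\sqrt{\alpha m}.\tag{3.5}$$

Since $m^{-2}+e^{-\alpha m/2}<1/m$ for large $m$, some successful record satisfies (3.4) and (3.5). We fix it, and we put $S=\{j_1,\dots,j_\nu\}$.

Let $\mathcal G_a$ be the set of values of the free entries in the columns of phase $a$ for which the criterion, started in the state prescribed for the beginning of the phase, takes the recorded decisions and ends in the recorded state. The record occurs exactly when the free entries of each phase $a$ lie in $\mathcal G_a$. It follows that $P$ is the product of the Gaussian measures $P_a$ of the sets $\mathcal G_a$, and that the free entries of $\bar G$ in phase $a$ form the Gaussian barycenter of $\mathcal G_a$. By (3.4),
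$$\sum_a\ln(1/P_a)\le(\nu+2)\ln m+2hps\le hpD.$$
At least $hp$ of the $2hp$ phases therefore have $P_a\ge e^{-D}$.

We select $hp$ such phases and divide them, in order, into $h$ groups of $p$. Let $V_t$ be the set of the $w$ accepted indices in group $t$. We also cut $S$ at ends of phases into consecutive segments $S_1,\dots,S_h$ with $V_t\subset S_t$.

### 3.4. Passage to the convex hulls

By (1.2), $(M^{-1})_{ij}$ is a signed sum, over increasing paths from $i$ to $j$, of products of entries of $M$. A path that enters a rejected index contributes zero. Since $S$ contains all accepted indices between $j_1$ and $j_\nu$, we have $(M^{-1})_{SS}=(M_{SS})^{-1}$, where
$$M_{SS}=I+G_{SS}\operatorname{diag}(r_{jj})^{-1}.\tag{3.6}$$
The inverse of (3.6) thus has entries bounded by $\tau$ on $\prod_a\mathcal G_a$.

Partition (3.6) into blocks according to the phases, and write it as $H+E$, with $H$ block diagonal and $E$ strictly block upper triangular. The matrix $H$ is fixed, because it involves only inner entries. We have
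$$(H+E)^{-1}=\sum_{k\ge0}(-H^{-1}E)^kH^{-1},$$
and each product of blocks in this finite sum uses each block column of $E$ at most once. The inverse is therefore affine in the free entries of any one phase when the other phases are fixed. Treating the phases in turn, we conclude that *the inverse of (3.6) has entries bounded by $\tau$ on the product of the closed convex hulls of the $\mathcal G_a$.*

### 3.5. Sign patterns in the convex hull of a large set

**Lemma 3.2.** *Let $X$ be a standard Gaussian vector, some of whose coordinates are arranged as a $w\times\ell$ matrix $X_0$, where $\ell$ is a power of two. Let $\mathbb P(X\in\mathcal G)\ge e^{-D}$ and $\bar X=\mathbb E[X\mid X\in\mathcal G]$. For $y\in\{\pm1\}^w$ and $z\in\{\pm1\}^\ell$, let $\Pi(y,z)$ be the vector equal to $\sqrt{2/(\pi\ell)}\,yz^T$ on the coordinates of $X_0$ and to zero elsewhere. Then the closed convex hull of $\mathcal G$ contains points*
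$$\bar X+\Pi(y,z)+F(y,z)$$
*such that the average of $\|F(y,z)\|^2$ over all $y$ and $z$ is at most $2D/\ell$.*

*Proof.* Take the coupling $(X,Y)$ of (F4), and put $\Delta=Y-X-\bar X$. Then $\mathbb E\Delta=0$ and $\mathbb E\|\Delta\|^2\le2D$.

For fixed $z$, the vector $\sigma_z=\operatorname{sign}(X_0z)$ is uniform on $\{\pm1\}^w$. Splitting each row of $X_0$ into its components along $z$ and orthogonal to $z$, we see that $\mathbb E[X\mid\sigma_z=y]=\Pi(y,z)$. The point $\mathbb E[Y\mid\sigma_z=y]$ lies in the closed convex hull of $\mathcal G$. It has the required form, with
$$F(y,z)=\mathbb E[\Delta\mid\sigma_z=y].$$

Let $z_1,\dots,z_\ell$ be mutually orthogonal sign vectors. Then $\sigma_{z_1},\dots,\sigma_{z_\ell}$ are independent, so the spaces of centered functions of these vectors are mutually orthogonal in $L^2$. Bessel's inequality gives
$$\sum_{i=1}^{\ell}\mathbb E\big\|\mathbb E[\Delta\mid\sigma_{z_i}]\big\|^2\le2D.$$
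Take for the $z_i$ the columns of a Hadamard matrix whose rows have been multiplied by independent random signs. Each $z_i$ is then uniform on $\{\pm1\}^\ell$, and averaging proves the claim. ∎

### 3.6. Construction of the counterexample matrix

Choose a sign vector $y_t$ indexed by $V_t$ for each $t=1,\dots,h$. For each phase $a$ in a group $t\ge2$, apply Lemma 3.2 to $\mathcal G_a$. The block $X_0$ has the rows $V_{t-1}$ and the $\ell$ accepted columns of the phase. We take the point of the hull given by $y=-y_{t-1}$ and by the restriction $z$ of $y_t$ to these columns. In every other phase we take the barycenter. This defines a matrix $G^*$ to which section 3.4 applies.

Call the pair $(y_{t-1},y_t)$ *good* if the errors $F$ of the $p$ phases of group $t$ have total squared norm at most $8pD/\ell$. By Markov's inequality, at least three quarters of all pairs are good.

We claim that at least half of the vectors $y_t$ end a chain $y_1,\dots,y_t$ of good pairs. This is trivial for $t=1$. If it holds for $t-1$, then a vector $y_t$ that ends no such chain forms a bad pair with at least half of the vectors $y_{t-1}$. At most half of the $y_t$ can do so, which proves the claim. We may thus assume that all $h-1$ pairs are good.

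Let $M^*$ be the matrix (3.6) formed from $G^*$, now partitioned according to $S_1,\dots,S_h$. Let $f_t$ be the unit vector $y_t/\sqrt w$, extended by zeros to $S_t$. Then
$$M^*=I-B+Z,$$
where $B$ comes from the sign patterns, and the strictly upper triangular matrix $Z$ comes from $\bar G$ and the errors $F$. The only nonzero blocks of $B$ are
$$B_{t-1,t}=f_{t-1}b_t^T,\qquad b_t=w\sqrt{2/(\pi\ell)}\,\operatorname{diag}(r_{jj})^{-1}f_t.$$
Put $\Gamma=w\sqrt{2/(\pi\ell m)}$, so that $\Gamma\ge12$. By (3.3),
$$b_t^Tf_t\ge\Gamma/2,\qquad\|b_t\|\le2\Gamma.\tag{3.7}$$
By (3.2), (3.3), and (3.5), each block column of $Z$ has norm at most
$$\frac2{\sqrt m}\Big(4\sqrt{\alpha m}+\sqrt{8pD/\ell}\Big)\le\frac1{32}+\frac1{32}=\frac1{16}.\tag{3.8}$$

### 3.7. Conclusion of the proof of the upper bound

Let $x$ solve $M^*x=(0,\dots,0,f_h^T)^T$. Put $\lambda_h=1$, and $\lambda_t=b_{t+1}^Tx_{t+1}$ for $t<h$. Block row $t$ of the system reads
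$$x_t=\lambda_tf_t-\sum_{t'\ge t}Z_{tt'}x_{t'}.$$
We show by descending induction that
$$\lambda_t\ge3\lambda_{t+1}\quad(t<h),\qquad d_t:=\|x_t-\lambda_tf_t\|\le\lambda_t/8.$$
Suppose that this holds for all larger indices. If $t<h$, then (3.7) gives
$$\lambda_t\ge(\Gamma/2-2\Gamma/8)\lambda_{t+1}\ge3\lambda_{t+1}.$$
Hence $\sum_{t'>t}\|x_{t'}\|\le\frac98\cdot\frac12\lambda_t$, which is also true for $t=h$. By (3.8),
$$d_t\le\tfrac1{16}\big(\lambda_t+d_t+\tfrac9{16}\lambda_t\big),$$
so that $d_t\le\frac5{48}\lambda_t\le\lambda_t/8$. This closes the induction.

It follows that $\|x\|\ge\frac78\,3^{h-1}$. On the other hand, section 3.4 gives $\|x\|\le\nu\tau\le\tau^2/2$. Therefore $h\le1+2\ln\tau$, which proves (3.1) and the upper bound in Theorem 3.1.

### 3.8. A criterion that attains the bound

The criterion certifies 2-norms of narrow submatrices. To avoid losing a logarithmic factor in the memory, it keeps old rows and low-order digits for a shorter time than the others.

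We choose new parameters. With $c_0$ as in (F3), let $\ell$ and $w$ be the largest powers of two such that
$$\ell\le\min\Big\{\max\{1,(s/\sqrt m)^{2/3}\},\ \frac m{(48c_0)^2}\Big\},\qquad w\le\frac{\sqrt{m\ell}}{24c_0}.$$
Then $\ell\le w$, and $w$ is at least a constant times $\min\{m,\sqrt m+(ms)^{1/3}\}$. Cut the indices into consecutive *windows* of length $w$, padding the matrices with zeros if necessary. Put $h=\lfloor\log_2\tau\rfloor$.

Let $Y$ be strictly upper triangular with entries $\sqrt m\,\delta_jr_{kj}/r_{jj}$. Columns not yet processed count as zero. Write
$$Y=\sum_{b\ge0}2^{-b}Y^{(b)},$$
where $Y^{(0)}$ holds the signed integer parts of the entries and $Y^{(b)}$, $b\ge1$, holds their signed binary digits. For $d\ge0$, cut the window block $Y^{(b)}_{t-d,t}$ into *slabs* of $\max\{1,2^{-d-b}\ell\}$ consecutive columns.

The criterion accepts column $j$ if $j\le hw$ and if, once that column is entered, every slab still has norm at most $c_0\sqrt w$. An accepted column satisfies $|r_{kj}|/r_{jj}\le(c_0\sqrt w+1)/\sqrt m\le1$.

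*Memory.* Only the unfinished slabs of width greater than one have to be stored. If $\ell=1$, there are none. Otherwise, note that a column of a slab is an integer vector of length $w$ and 1-norm at most $c_0w$. It can be written in unary, with signs and separators, in $(c_0+2)w$ bits. The total is at most
$$(c_0+2)w\ell\sum_{d,b\ge0}2^{-d-b}\le\ell^{3/2}\sqrt m\le s.$$

*Growth.* Placing $k$ slabs side by side multiplies the bound on the norm by $\sqrt k$. Hence $\|Y^{(b)}_{t-d,t}\|\le c_0w\,2^{(d+b)/2}/\sqrt\ell$. Let $\Lambda$ be the diagonal matrix equal to $2^t$ on window $t$. Summing over the block diagonals and the digits, we get
$$\frac{\|\Lambda Y\Lambda^{-1}\|}{\sqrt m}\le\frac{c_0w}{\sqrt{m\ell}}\sum_{d,b\ge0}2^{-(d+b)/2}\le\frac12.$$
Thus $\|\Lambda(I+Y/\sqrt m)^{-1}\Lambda^{-1}\|\le2$. Since $Y$ vanishes beyond window $h$, the entries of $(I+Y/\sqrt m)^{-1}$ are bounded by $2\cdot2^{h-1}\le\tau$. The matrix $M^{-1}$ is a submatrix of this inverse.

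*Yield.* Let $R$ be a Gaussian R-factor, condition on a diagonal that satisfies (3.3), and form $Y$ as if all columns were accepted. The entries of a slab are independent and symmetric. They are bounded by $2|r_{kj}|$ if $b=0$ and by 1 otherwise. By (F3), a slab violates its bound with probability at most $2e^{-w}$. For $b>\log_2\ell$ a violation is impossible, because the slab is a single column with entries in $\{0,\pm1\}$.

At most $m^2(1+\log_2m)$ slabs remain, and $w$ is at least a constant times $\sqrt m$. For large $m$, the first $\min\{n,hw\}$ columns are therefore all accepted with probability at least $1/2$. This completes the proof of Theorem 3.1. ∎

### 3.9. Two consequences

Let $n=\lfloor m/2\rfloor$. By Proposition 1.1 and Theorem 3.1, a robust deterministic criterion needs $\Omega(m^2/\log^3m)$ bits to accept a fixed fraction of the Gaussian columns on average. By section 3.8 and Proposition 1.2, this order suffices. With $O(m\log m)$ bits, the yield of a robust deterministic criterion is only $O(m^{2/3}\log^{4/3}m)$.

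The theorem also limits guaranteed incremental condition estimation. Suppose that a deterministic procedure with $O(m\log m)$ bits reads $R$ by columns and returns, after each column, a valid upper bound for the condition number of the leading block. Accept columns until one of these bounds exceeds $\tau$, and reject from then on. This costs one more bit. The growth is at most $\tau$, because on the accepted columns $M^{-1}$ is a submatrix of $\operatorname{diag}(r_{jj})R^{-1}$.

For $\tau=\exp(c'(m/\ln m)^{1/3})$, with $c'>0$ small and $m$ large, Theorem 3.1 makes the yield smaller than $n/2$. Thus, with probability at least $1/2$, the procedure returns a bound larger than this $\tau$ on a Gaussian R-factor, whose true condition number is below 6 with high probability.

## 4. Memory and randomization together

By Theorem 2.1(i), randomization alone is of little help when the failure probability is small. Combined with one stored vector, it removes the obstruction.

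Fix $\kappa_0\ge1$ and $0<\eta<1$, and put $T=\kappa_0\big(1+\sqrt{2\ln(2n/\eta)}\big)$. At step $j$, draw an independent standard normal number $\omega_j$, and let $z_j$ be the multiple of $\eta/\sqrt n$ nearest to
$$\omega_j-\sum_{k<j}z_k\,r_{kj}/r_{jj}.$$
If $|z_j|\le T$ and $\max_k|r_{kj}|\le\kappa_0r_{jj}$, accept the column and store $z_j$. Otherwise abandon the probe $z$ for good, and apply the L-criterion with $L<1$ to this column and to all later ones. Step $j$ costs $O(j)$ operations, and the memory is $O(n\log(n\kappa_0/\eta))$ bits.

**Proposition 4.1.** *For every $R$, this criterion gives $\gamma(R)\le2T/\eta$ with probability at least $1-\eta$. If $\kappa(R)\le\kappa_0$, it accepts all columns with probability at least $1-\eta$.*

*Proof.* Let $y_j$ be column $j$ of $\operatorname{diag}(r_{kk})R^{-1}$. While the probe is in use, $z_j=(\omega+e)^Ty_j$, where $e$ collects the roundings and $\|e\|\le\eta/2$. Hence $z_j/\|y_j\|$ differs by at most $\eta/2$ from the standard normal variable $\xi_j=\omega^Ty_j/\|y_j\|$.

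Put $\tau=2T/\eta$, and let $j$ be the first index, if any, with $\|y_j\|>\tau$. This index is determined by $R$. The probe can accept column $j$ only if $|\xi_j|\le\eta$, which has probability at most $\eta$. Outside this event, the columns of $M^{-1}$ formed while the probe is in use have entries bounded by $\tau$. By (1.2), the L-criterion preserves this bound afterwards.

If $\kappa(R)\le\kappa_0$, then $\|y_j\|\le\kappa_0$ and $|r_{kj}|\le\kappa_0r_{jj}$ for all $k$ and $j$. The probe is then abandoned only if some $|\xi_j|$ exceeds $\sqrt{2\ln(2n/\eta)}$, which has probability at most $\eta$. ∎

Until the probe is abandoned, Algorithm 1 is plain MGS. If its rounding errors do not depend on $\omega$, the first assertion therefore holds for the computed coefficients too, and Proposition 1.2 applies with $\beta=\kappa_0$. Taking $\kappa_0=6$ and $\eta=1/m$, we obtain the yield $(1-o(1))n$ with $O(m\log m)$ bits, and growth $O(m\sqrt{\log m})$ with probability at least $1-1/m$ on any given input.

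## 5. Does CGS behave differently?

For an exact CGS sweep, relations (1.3) hold with $U$ replaced by $U+U^T$, and they give $r=Q^Ta$. The two matrices have the same first row. The proof of Proposition 1.1 therefore applies without further change, and a robust criterion for CGS must also have polynomial growth. Consequently, the upper bounds on the yield in Theorems 2.1 and 3.1 hold for CGS. We have proved Proposition 1.2 only for MGS, so we do not claim that the criteria constructed here are robust for CGS.

## Conclusion

The needless sweeps of the L-criterion cannot be removed by a better test on the current column. On Gaussian matrices with $n\le m/2$, no robust local criterion skips more than $O(\log m)$ times as many sweeps on average, and the weighted L-criterion (2.5) approaches the optimal constant. Deterministic memory helps slowly, the yield growing only like its cube root. One random probe, on the other hand, combines the economy of the K-criterion on well-conditioned matrices with a guarantee that holds with high probability on any given numerically nonsingular input.

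The negative results are statements about the standard model of rounding, for criteria that are independent of $u$ and read only the first-sweep coefficients, once. They do not apply to rules that inspect the vectors $q_j$, use the coefficients of second sweeps, or reread the whole triangular factor. The exact trade-off between memory and yield for randomized criteria remains open.

## References

[1] Å. Björck, *Solving linear least squares problems by Gram–Schmidt orthogonalization*, BIT, 7 (1967), pp. 1–21.

[2] H. Rutishauser, *Description of Algol 60*, Springer, Berlin, 1967.

[3] J. W. Daniel, W. B. Gragg, L. Kaufman, and G. W. Stewart, *Reorthogonalization and stable algorithms for updating the Gram–Schmidt QR factorization*, Math. Comp., 30 (1976), pp. 772–795.

[4] R. S. Varga, *On diagonal dominance arguments for bounding $\|A^{-1}\|_\infty$*, Linear Algebra Appl., 14 (1976), pp. 211–217.

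[5] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, New York, 1982.

[6] J. D. Dixon, *Estimating extremal eigenvalues and condition numbers of matrices*, SIAM J. Numer. Anal., 20 (1983), pp. 812–814.

[7] H. D. Simon, *The Lanczos algorithm with partial reorthogonalization*, Math. Comp., 42 (1984), pp. 115–142.

[8] W. Hoffmann, *Iterative algorithms for Gram–Schmidt orthogonalization*, Computing, 41 (1989), pp. 335–348.

[9] C. H. Bischof, *Incremental condition estimation*, SIAM J. Matrix Anal. Appl., 11 (1990), pp. 312–322.

[10] M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geom. Funct. Anal., 6 (1996), pp. 587–600.

[11] N. Alon, Y. Matias, and M. Szegedy, *The space complexity of approximating the frequency moments*, J. Comput. System Sci., 58 (1999), pp. 137–147.

[12] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

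[13] J. Demmel, B. Diament, and G. Malajovich, *On the complexity of computing error bounds*, Found. Comput. Math., 1 (2001), pp. 101–125.

[14] L. Giraud and J. Langou, *A robust criterion for the modified Gram–Schmidt algorithm with selective reorthogonalization*, SIAM J. Sci. Comput., 25 (2003), pp. 417–441.

[15] L. Giraud, J. Langou, M. Rozložník, and J. van den Eshof, *Rounding error analysis of the classical Gram–Schmidt orthogonalization process*, Numer. Math., 101 (2005), pp. 87–100.

[16] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff, *Frequent directions: Simple and deterministic matrix sketching*, SIAM J. Comput., 45 (2016), pp. 1762–1792.

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.

[18] A. Kamath, E. Price, and D. P. Woodruff, *A simple proof of a new set disjointness with applications to data streams*, arXiv:2105.11338, 2021.
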